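# Learning Stochastic and Oblique Decision Trees in Time Exponential in the Square Root of the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Jurgenson and Mansour showed how to choose one split of a decision tree efficiently when the splits are stochastic linear classifiers. We give an algorithm that competes with the best *entire* tree. For any distribution on the unit ball of $\mathbb R^d$, with arbitrary labels, it comes within $\epsilon\ge 2^{-D}$ of the error of the best tree of depth $D$ in time $d\cdot 2^{\tilde O(\sqrt{D\log(1/\epsilon)})}$. For fixed $\epsilon$ this is subpolynomial in the number $2^D$ of leaves. The method also handles logistic splits, and it learns ordinary oblique trees with margin $\gamma$ in time $d\cdot2^{\tilde O(\sqrt D/\gamma)}$ for fixed $\epsilon$. Statistical query lower bounds match these exponents up to logarithmic factors. The main step is to show that every such tree is uniformly close to a polynomial whose degree grows like $\sqrt D$ rather than $D$.

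## 1. Introduction

An oblique decision tree tests a linear function of the input at each node. Such trees are more expressive than trees of decision stumps and much harder to train: closely related problems are NP-hard with only three linear tests (Blum and Rivest, 1993). A common remedy is to randomize the tests. Hierarchical mixtures of experts (Jordan and Jacobs, 1994) route the input by logistic gates and are trained by local search, with no guarantee of finding a good tree.

Jurgenson and Mansour (2018) proposed the *stochastic linear classifier*, which outputs $1$ with probability $(1+w\cdot x)/2$. They showed that the Gini index of one such split can be minimized efficiently. For the whole tree they obtained a boosting guarantee in the framework of Kearns and Mansour (1999), under a weak hypothesis assumption.

That assumption is restrictive. The advantage of $w$ over guessing is $\frac12\mathbb E[(2y-1)\,w\cdot x]$, so by the minimax theorem the assumption holds only when the data is linearly separable with a margin. The reason for using a tree is to fit data that is not. This leaves the basic question open: if some tree fits the data well, how quickly can we learn to predict as well as it does?

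**Our Contributions:** We answer this question with no assumption on the distribution or the labels (Theorem 6.1). For fixed accuracy, the running time is $d$ times the following.

| Trees of depth $D$ | From earlier methods | This work |
|---|---|---|
| Stochastic linear gates | $2^{O(D)}$ | $2^{\tilde O(\sqrt D)}$ |
| Logistic gates of norm $B$ | $2^{\tilde O(BD)}$ | $2^{\tilde O(B\sqrt D)}$ |
| Halfspace tests with margin $\gamma$ | $2^{\tilde O(\min\{D/\gamma,\ 1/\gamma^2\})}$ | $2^{\tilde O(\sqrt D/\gamma)}$ |

The result has three main features:

1. A stochastic tree of depth $D$ has about $2^Dd$ parameters, so the algorithm matches its error in far less time than it takes to write the tree down. Trees of depth $(\log d)^{2-\delta}$, for any fixed $\delta>0$, are learned in polynomial time.

2. The exponents are optimal for statistical query algorithms, up to logarithmic factors (Theorem 7.1). For stochastic trees this includes the dependence on $\epsilon$.

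3. It rests on a structural theorem (Theorem 5.1). A stochastic linear tree computes a polynomial of degree $D$. However its gates are chosen, and in every dimension, this polynomial is uniformly close to one of degree $\tilde O(\sqrt D)$ and weight $2^{\tilde O(\sqrt D)}$.

There are two limitations. The learner is improper: it outputs a stochastic linear tree, but predicts that tree's *more likely* label instead of sampling a path. Also, our exponents hide a factor $\log^4D$, so the improvement is asymptotic.

Section 3 defines the model. Section 4 introduces Gaussian protocols, our main tool, and Section 5 uses them to approximate trees. Section 6 gives the algorithm and Section 7 the lower bounds. The longer proofs are in the appendices.

## 2. Related Work

Agnostic learning by $\ell_1$ polynomial regression is due to Kalai et al. (2008). Shalev-Shwartz et al. (2011) used a kernel to remove the dependence on the dimension, and learned one logistic gate or one margin halfspace. Multiplying their approximations along each path gives the bounds in the table that are exponential in $D$. A random projection (Arriaga and Vempala, 1999) followed by a histogram gives $2^{\tilde O(1/\gamma^2)}$. We know of no better running times for these classes. Our regression step is the standard one. The new part is the approximation theorem.

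Intersections of halfspaces with a margin were studied by Klivans and Servedio (2008) and Patel and Vempala (2026) with noiseless labels. Chandrasekaran et al. (2024) treat arbitrary labels, through a smoothed model for functions of a few linear forms. A tree of depth $D$ may depend on $2^D-1$ linear forms. Without a margin, Alman et al. (2026) and Esfandiari and Hajiaghayi (2026) learn compositions of halfspaces in time subexponential in the dimension.

Our exponent was suggested by online prediction. Rakhlin and Sridharan (2015) proved log-loss regret $\tilde O(\sqrt D)$ over $D$ rounds for the class $(1+w\cdot x)/2$. By Liu et al. (2024) and Jia et al. (2025), this means that the maximal probabilities of the leaves of a tree sum to $2^{\tilde O(\sqrt D)}$. That statement is information-theoretic, and we do not use it.

Several ideas in the proofs come from elsewhere. Appendix A uses an adaptive form of the comparison of linear normal experiments (Hansen and Torgersen, 1974). Appendix B uses the Chebyshev truncation behind univariate square-root savings (Newman and Rivlin, 1976; Vinayak et al., 2019). Appendix C builds an approximate Bernoulli factory (Keane and O'Brien, 1994) and truncates a product of series in the manner of Sherstov (2013).

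## 3. Model

Let $X$ be the Euclidean unit ball of $\mathbb R^d$. Examples $(x,y)$ are drawn independently from an arbitrary distribution on $X\times\{0,1\}$. Logarithms are to base two, and $L=\lceil\log 2D\rceil$. We consider three classes of binary trees of depth at most $D$, with leaves labeled in $\{0,1\}$.

1. **Stochastic linear trees.** A node holds $w$ with $\|w\|\le1$ and sends $x$ to child $1$ with probability $(1+w\cdot x)/2$.
2. **Logistic trees.** A node holds $w$ with $\|w\|\le B$, where $B\ge1$, and sends $x$ to child $1$ with probability $1/(1+e^{-w\cdot x})$. This is the log-linear variant proposed at the end of Jurgenson and Mansour (2018).
3. **Oblique trees with margin $\gamma\in(0,1]$.** A node holds a unit vector $w$ and a threshold $b$, and sends $x$ to child $1$ exactly when $w\cdot x\ge b$.

In the first two classes the gates use independent randomness. We pad these trees to depth exactly $D$ with fair coins ($w=0$). Let $\mu_l(x)$ be the probability of reaching leaf $l$, and let $F_T(x)$ be the probability that $T$ outputs $1$. The loss of $T$ is its probability of a mistake, $\mathrm{loss}_T(x,y)=|F_T(x)-y|$.

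In the third class, $\mathrm{loss}_T(x,y)=1$ if $T(x)\ne y$ or some test on the path of $x$ has $|w\cdot x-b|<\gamma$. Otherwise the loss is $0$.

For each class let $\mathrm{opt}=\inf_T\mathbb E\,\mathrm{loss}_T(x,y)$. The goal is a classifier $h$ with $\Pr[h(x)\ne y]\le\mathrm{opt}+\epsilon$.

**Weight of a polynomial.** Write $P(x)=\sum_i\langle A_i,x^{\otimes i}\rangle$ with symmetric tensors $A_i$, and define
$$\mathrm{wt}(P)=\sum_i2^i\|A_i\|,$$
using the Frobenius norm. Symmetrizing a tensor does not increase its norm, so $\mathrm{wt}(PQ)\le\mathrm{wt}(P)\mathrm{wt}(Q)$. Deleting the terms of degree above $k$ changes $P$ on $X$ by at most $2^{-k}\mathrm{wt}(P)$.

**Definition 3.1** *Let $\pi(x)=(\pi_l(x))_l$ be a distribution on a finite set, depending on $x$. An $\eta$-approximation of $\pi$ is a family of polynomials $(P_l)$ with $\sum_l|\pi_l(x)-P_l(x)|\le\eta$ for all $x\in X$. Its cost is $\log\sum_l\mathrm{wt}(P_l)$.*

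The two branch probabilities of a stochastic linear gate have total weight at most $3$. Hence the leaf distribution of a stochastic linear tree has an exact representation of cost at most $D\log3$. This is the bound we need to improve.

## 4. Gaussian Protocols

A *protocol* accesses an unknown $x\in X$ through two kinds of queries.

- A *Gaussian query* $v\in\mathbb R^d$ returns $v\cdot x+g$, where $g$ is a fresh standard normal variable.
- A *batch query* $v\in X$ returns $M$ independent bits, each equal to $1$ with probability $(1-v\cdot x)/2$.

Each query is a measurable function of the earlier answers and a random seed. So is the output, which lies in a finite set. Batch queries are needed only for stochastic linear gates, and we set $M=1$ when there are none.

A protocol has *budget* $A$ if its Gaussian queries satisfy $\sum_t\|v_t\|^2\le A$. It has *width* $m$ if they satisfy $\sum_t|v_t\cdot u|\le m$ for all $u\in X$. Both conditions must hold for every seed and every sequence of answers.

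**Theorem 4.1** *Suppose a protocol has budget $A$ and makes at most $n$ queries, at most $q$ of them batch queries. For $\eta\le1/2$, its output distribution has an $\eta$-approximation of cost*
$$O\left(\log(2n)\left[\Big(\sqrt A\,\log^{3/2}(2n)+q\sqrt M\Big)\sqrt{\log\frac{2nM}{\eta}}+\log\frac1\eta\right]\right).$$

**Proof** Lemma A.1 gives an equivalent protocol with at most $17n$ queries and width $O(\sqrt A\log^{3/2}(2n))$. Apply Lemma B.1 to it. ■

To see where the square root comes from, consider $D$ queries of norm one. If they are orthogonal, their width is $\sqrt D$. If they are all equal, their width is $D$, but one query of norm $\sqrt D$ gives the same information. Any *fixed* list of queries can be treated by diagonalizing $\sum_tv_tv_t^\top$. In a tree, however, this matrix depends on answers that have not yet been seen. Lemma A.1 replaces the diagonalization by an online construction.

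## 5. Approximating a Tree by a Polynomial

For $r\ge1$ define
$$\Gamma(r)=\begin{cases}\sqrt{Dr}+r&\text{for stochastic linear trees,}\\ B(\sqrt{Dr}+r)&\text{for logistic trees,}\\ r\sqrt D/\gamma&\text{for oblique trees with margin }\gamma.\end{cases}$$

**Theorem 5.1** *Let $\eta\le1/2$ and $r=\lceil\log(1/\eta)\rceil$. There is $k=O(\Gamma(r)L^4)$, independent of $d$, such that every tree $T$ in the class has a polynomial $P$ of degree at most $k$ and weight at most $2^k$ with*
$$|P(x)-y|\le\mathrm{loss}_T(x,y)+\eta\qquad\text{for all }x\in X,\ y\in\{0,1\}.$$
*For stochastic linear and logistic trees, $|P-F_T|\le\eta$ on $X$.*

**Proof** It suffices to bound the weight and obtain error $O(\eta)$. We can then truncate at degree $\lceil\log(\mathrm{wt}(P)/\eta)\rceil$ and rescale $\eta$. In each case we approximate a distribution over the leaves, and let $P$ be the sum of $P_l$ over the leaves labeled $1$.

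*Oblique trees.* Let $\tau=\sqrt{2\ln(D/\eta)}/\gamma$. At a node $(w,b)$, query $\tau w$ and compare the answer with $\tau b$. A test with margin $\gamma$ is decided wrongly with probability at most $\eta/D$. So the label reached differs from $y$ with probability at most $\mathrm{loss}_T(x,y)+\eta$. The budget is $D\tau^2$, and Theorem 4.1 gives cost $O(L^{5/2}(r+L)\sqrt D/\gamma)$.

*Logistic trees.* Let $V$ have the Kolmogorov distribution,
$$\Pr[V\le s]=\frac{\sqrt{2\pi}}{s}\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8s^2)}.$$
If $g$ is an independent standard normal variable, then $2Vg$ is standard logistic (Andrews and Mallows, 1974; Stefanski, 1991). A gate is therefore simulated exactly by drawing $V$, querying $w/(2V)$, and taking the sign of the answer.

Since $\pi^2/8>1$, we have $\mathbb Ee^{1/V^2}<\infty$. By Markov's inequality, for an absolute constant $C$, the $D$ draws satisfy $\sum_tV_t^{-2}\le C(D+r)$ with probability at least $1-\eta$. When they do not, output an arbitrary leaf without querying. The budget is $O(B^2(D+r))$, and Theorem 4.1 gives cost $O(L^3B(\sqrt{Dr}+r))$.

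*Stochastic linear trees.* Lemma C.3 gives cost $O(\sqrt{Dr}\,L^4)$. ■

The last case is the most delicate. A linear gate is almost deterministic when $w$ is close to $\pm x$, and Gaussian answers are then too noisy to reproduce its small probabilities cheaply. Appendix C uses the fact that, up to sign, all such gates are also close to *each other*. One batch query at each scale of closeness then serves them all.

## 6. Learning the Entire Tree Efficiently

**Theorem 6.1** *Fix one of the three classes. Let $D\ge2$, $\epsilon\le1/2$ and $\Gamma=\Gamma(\log(1/\epsilon))$. There is an algorithm that, for every distribution on $X\times\{0,1\}$, returns with probability at least $0.99$ a classifier $h$ with*
$$\Pr[h(x)\ne y]\le\mathrm{opt}+\epsilon.$$
*It uses $2^{O(\Gamma\log^4D)}$ examples and $d\cdot2^{O(\Gamma\log^4D)}$ arithmetic operations. Moreover, $h(x)=\mathbf 1[F_{T'}(x)>1/2]$ for a stochastic linear tree $T'$ of depth $O(\Gamma\log^4D)$.*

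**Algorithm** `PathRegression`**:** Let $\eta=1/\lceil6/\epsilon\rceil$, take $k$ from Theorem 5.1, and set $N=2^{3k}/\eta^2$. Let
$$K(x',x)=\Big(\frac{1+x'\cdot x}{2}\Big)^k,$$
the probability that $x$ passes $k$ consecutive gates with $w=x'$.

1. Set $f_1=0$.
2. For $i=1,\dots,N$, draw $(x_i,y_i)$. Let $s_i=1$ if $f_i(x_i)\le y_i$ and $s_i=-1$ otherwise. Set $f_{i+1}=f_i+\eta s_iK(x_i,\cdot)$.
3. Choose $I\in\{1,\dots,N\}$ and $j\in\{0,\dots,1/\eta-1\}$ uniformly. Return $h(x)=\mathbf 1[f_I(x)>j\eta]$.

**Algorithm correctness.** The kernel $K$ has feature map $\big(\sqrt{2^{-k}\binom ki}\,x^{\otimes i}\big)_{i\le k}$, and $K(x,x)\le1$. Fix a tree $T$ and its polynomial $P$ from Theorem 5.1. In the Hilbert space of $K$,
$$\|P\|_K^2\le2^k\,\mathrm{wt}(P)^2\le2^{3k}.$$
We use the usual analysis of online gradient descent (Zinkevich, 2003). Since $s_i(P(x_i)-f_i(x_i))\ge|f_i(x_i)-y_i|-|P(x_i)-y_i|$, we have
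$$\|f_{i+1}-P\|_K^2\le\|f_i-P\|_K^2-2\eta\big(|f_i(x_i)-y_i|-|P(x_i)-y_i|\big)+\eta^2.$$
Sum over $i$ and take expectations. As $f_i$ is independent of $(x_i,y_i)$,
$$\mathbb E|f_I(x)-y|\le\mathbb E|P(x)-y|+\eta\le\mathbb E\,\mathrm{loss}_T+2\eta.$$
Over the choice of $j$, the probability that $h(x)\ne y$ is at most $|f_I(x)-y|+\eta$. So the expected error of $h$ is at most $\mathrm{opt}+\epsilon/2$.

Since $\mathrm{opt}\le1/2$, Markov's inequality shows that the error is at most $\mathrm{opt}+3\epsilon/4$ with probability at least $\epsilon/4$. We repeat the algorithm $O(1/\epsilon)$ times and keep the best classifier on $O(\epsilon^{-2}\log(1/\epsilon))$ fresh examples.

**The output as a tree.** Use $b=\lceil\log(N+1/\eta)\rceil$ fair coins to select one of $2^b$ slots. Slot $i<I$ applies $k$ gates with $w=x_i$. It outputs $(1+s_i)/2$ if all of them pass, and a fair coin otherwise. Another $j$ slots output $0$, and the rest output a fair coin. This tree has depth at most $b+k+1$, and
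$$F_{T'}(x)-\frac12=2^{-b-1}\Big(\sum_{i<I}s_iK(x_i,x)-j\Big),$$
which is positive exactly when $h(x)=1$.

**Time complexity.** One run takes $O(N^2(d+k))$ operations. Since $\log(1/\epsilon)\le\Gamma$, the repetitions and the validation stay within the stated bound. This proves Theorem 6.1. ■

**Smoothed trees.** In the model of Chandrasekaran et al. (2024), the learner competes with the error of $T(x+\sigma z)$, where $z$ is a standard Gaussian vector. For an oblique tree of depth $D$, orthonormalize the tests along the path. Each new direction $e$ has fresh noise $e\cdot z$, so it amounts to the Gaussian query $e/\sigma$. This is a protocol with budget $D/\sigma^2$. Hence Theorem 6.1 also holds in that model, with $\Gamma(r)=\sqrt{Dr}/\sigma+r$.

## 7. Lower Bounds

A statistical query algorithm (Kearns, 1998) sees the distribution only through expectations of functions $\phi(x,y)\in[-1,1]$, each answered within some tolerance. Call a learning problem *$n$-hard* if, in dimension $n$, every such algorithm that reaches error $\mathrm{opt}+\epsilon$ with probability $2/3$ needs more than $2^{n/4}$ queries or tolerance below $2^{-n/4}$. Appendix D proves the following.

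**Theorem 7.1** *There is an absolute constant $c>0$ such that:*

*(a) Fix $B\ge1$, let $D$ be large enough, and let $2^{-cD/B^2}\le\epsilon\le1/64$. Learning logistic trees is $n$-hard for some $n\ge cB\sqrt{D\log(1/\epsilon)}$. The same holds for stochastic linear trees, with $B=1$.*

*(b) Let $\gamma\le c$, $\lceil\log(1+1/\gamma)\rceil\le D\le\gamma^{-2}$ and $\epsilon=1/4$. Learning oblique trees with margin $\gamma$ is $n$-hard for some $n\ge c\gamma^{-1}\sqrt{D/\log(1/\gamma)}$, even when $\mathrm{opt}=0$.*

*In case (a) there is also a tree $T$ such that no polynomial of degree below $n$ is within $\epsilon$ of $F_T$ on $X$.*

The restriction $D\le\gamma^{-2}$ in (b) is natural, since random projection is faster beyond that depth.

## 8. Conclusion

One can compete with the best stochastic linear tree, under any distribution and any label noise, in time exponential in roughly the square root of its depth. The same law governs logistic trees and oblique trees with a margin.

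We do not know whether the factor $\log^4D$ can be removed, which would put depth $\log^2d$ in polynomial time. We also do not know whether a comparably fast algorithm can return a shallow tree whose *sampled* label is near optimal.

## Appendix A. From small budget to small width

**Lemma A.1** *Consider a protocol with budget $A>0$ and at most $n$ Gaussian queries, and let $J=\lceil\log2n\rceil$. There is a protocol with the same output distribution for every $x$, the same bound on batch queries, at most $16n$ Gaussian queries, and width $2J^{3/2}\sqrt A$.*

**Proof** We build a simulator that runs the given protocol and forwards its batch queries. Let $v_1,\dots,v_t$ be the Gaussian queries requested so far, and let $G_t=\sum_{i\le t}v_iv_i^\top$. These matrices increase with $t$ and have trace at most $A$.

*Choosing the queries.* The simulator maintains growing subspaces $V_1,\dots,V_J$, initially zero. When $v_t$ is requested, it is added to $V_J$. For each $j<J$, as long as there is a unit vector $u\perp V_j$ with $u^\top G_tu>A2^{-j}$, a maximizing such $u$ is added to $V_j$. Ties are broken by a fixed rule.

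The vectors added to $V_j$ for $j<J$ are orthonormal, so the trace bound gives $\dim V_j\le2^j$. Also $\dim V_J\le n\le2^J$. Let $U_j=V_1+\dots+V_j$, so that $\dim U_j<2^{j+1}$. Let $\Pi_j$ be the orthogonal projection onto $U_j$, and set $\Pi_0=0$.

Whenever $U_j$ grows, the simulator extends its orthonormal basis of $U_j$. For each new basis vector $e$ it queries $\sqrt{JA2^{1-j}}\,e$. There are fewer than $2^{J+2}\le16n$ queries in all. By Cauchy–Schwarz, the queries of level $j$ contribute at most
$$\sqrt{JA2^{1-j}\dim U_j}\le2\sqrt{JA}$$
to the width. Summing over $j$ gives the width bound, whatever the answers are.

*The queries carry enough information.* After the update for $v_t$, the outer products of the simulator's queries sum to
$$Q_t=J\sum_{j=1}^JA2^{1-j}\,\Pi_j.$$
We claim that $G_t\preceq Q_t$. Write any vector as
$$u=\sum_{j=1}^Ju_j+(I-\Pi_J)u,\qquad u_j=(\Pi_j-\Pi_{j-1})u.$$
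The last term lies in the kernel of $G_t$. For $j\ge2$ we have $u_j\perp V_{j-1}$, so $u_j^\top G_tu_j\le A2^{1-j}\|u_j\|^2$. For $j=1$ the same inequality follows from the trace bound. Since $\|u_j\|\le\|\Pi_ju\|$,
$$u^\top G_tu\le J\sum_ju_j^\top G_tu_j\le u^\top Q_tu.$$

*Producing the answers.* The simulator keeps a vector $S$ and a matrix $R$, both initially zero. The invariant is that, conditional on the seed of the given protocol and the answers delivered to it, $R$ is determined and
$$S\sim N(Rx,R).$$
When the simulator queries $v$ and receives $y$, it adds $yv$ to $S$ and $vv^\top$ to $R$. Its queries depend only on the information being conditioned on, so this preserves the invariant. Batch answers use fresh randomness and preserve it too.

Just before $v=v_t$ is answered, $R=Q_t-G_{t-1}\succeq vv^\top$. Hence $v$ lies in the range of $R$ and $\rho=v^\top R^+v\le1$, where $R^+$ is the pseudoinverse. The simulator draws a fresh standard normal $\xi$ and delivers
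$$y=v^\top R^+S+\sqrt{1-\rho}\,\xi.$$
Conditionally, $y$ is Gaussian with mean $v\cdot x$ and variance $1$, as required. Also $\mathrm{Cov}(S,y)=v$. So the jointly Gaussian vector $S'=S-yv$ is independent of $y$, and its law is $N(R'x,R')$ with $R'=R-vv^\top$. Replacing $(S,R)$ by $(S',R')$ restores the invariant.

By induction, the delivered answers have exactly the right joint distribution. ■

## Appendix B. From small width to a polynomial

**Lemma B.1** *Suppose a protocol has width $m$ and makes at most $n$ queries, at most $q$ of them batch queries. Let $\eta\le1/2$ and $\Lambda=\log(2nM/\eta)$. Its output distribution has an $\eta$-approximation of cost*
$$O\Big(\log(2n)\big[(m+q\sqrt M)\sqrt\Lambda+\log(1/\eta)\big]\Big).$$

**Proof** Fix the seed. Our bounds on degree, weight and error will not depend on it, so we can average at the end. Pad with zero Gaussian queries so that there are exactly $n$ queries.

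The law of the answer $y$ to a query $v$ depends on $x$ only through $z=v\cdot x$. We replace this law by a possibly signed density
$$\kappa(y;z)=\sum_{a\ge0}\kappa_a(y)z^a$$
that is within $\delta=\eta/(4n)$ of it in $L_1$. For $s\ge0$ write $\kappa^*(y;s)=\sum_a|\kappa_a(y)|s^a$. Integrals over batch answers are sums.

*Gaussian queries.* Let $\psi$ be the square root of the standard normal density. The squared modulus of its unitary Fourier transform is the density of $N(0,1/4)$. Obtain the entire function $\tilde\psi$ by restricting the transform to $[-\beta/2,\beta/2]$, and set $\kappa(y;z)=\tilde\psi(y-z)^2$. By Plancherel and Cauchy–Schwarz,
$$\|\psi^2-\tilde\psi^2\|_1\le2\|\psi-\tilde\psi\|_2\le2\sqrt2\,e^{-\beta^2/4},$$
which is at most $\delta$ for some $\beta=O(\sqrt\Lambda)$. Plancherel also gives $\|\tilde\psi^{(a)}\|_2\le(\beta/2)^a$. By the Leibniz rule, $\|\kappa_a\|_1\le\beta^a/a!$, and so
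$$\int\kappa^*(y;s)\,dy\le e^{\beta s}.\tag{1}$$

*Batch queries.* Let $p(z)$ be the vector of probabilities of the $2^M$ answers, a polynomial of degree $M$. For complex $\theta$,
$$\|p(\cos\theta)\|_1=\big(|\sin\tfrac\theta2|^2+|\cos\tfrac\theta2|^2\big)^M=\cosh(\operatorname{Im}\theta)^M\le e^{M(\operatorname{Im}\theta)^2/2}.$$
Expand $p(z)=c_0+2\sum_{j=1}^Mc_jT_j(z)$ in Chebyshev polynomials. The vectors $c_j$ are the Fourier coefficients of $p(\cos\theta)$. Shifting the contour by $j/M$ gives $\|c_j\|_1\le e^{-j^2/(2M)}$.

Let $\kappa$ be the truncation at $j=k_0$. On $[-1,1]$ its error is at most $2Me^{-k_0^2/(2M)}$, which is at most $\delta$ for some $k_0=O(\sqrt{M\Lambda})$. If $T_j(z)=\sum_at_az^a$, the Chebyshev recurrence gives $\sum_a|t_a|2^a\le5^j$. Therefore
$$\int\kappa^*(y;s)\,dy\le5^{k_0+1}\qquad(0\le s\le2).\tag{2}$$

*Combining the queries.* Define
$$\tilde\pi_l(x)=\int\mathbf 1[\text{output}=l]\prod_{t=1}^n\kappa(y_t;v_t\cdot x)\,dy_1\cdots dy_n,$$
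where $v_t$ and the kind of $\kappa$ depend on $y_1,\dots,y_{t-1}$. Replacing the true laws one at a time shows that
$$\|\tilde\pi(x)-\pi(x)\|_1\le(1+\delta)^n-1\le\eta/2\qquad(x\in X).$$

We use the following observation. Suppose nonnegative functions of $y_t$ are chosen adaptively, and the product of their integrals is at most $H$ along every sequence of answers. Then the integral of their product is at most $H$. This follows by dividing each function by its integral, which leaves a probability density.

Set $H=e^{2\beta m}5^{q(k_0+1)}$. Expand the product defining $\tilde\pi_l$, and let $\langle A_{l,i},x^{\otimes i}\rangle$ be its part of degree $i$. The observation, (1), (2) and the width bound give, for $x\in X$,
$$\sum_{l,i}2^i\,|\langle A_{l,i},x^{\otimes i}\rangle|\le\int\prod_t\kappa^*(y_t;2|v_t\cdot x|)\,dy\le H.\tag{3}$$
The tensor of $\prod_t(v_t\cdot x)^{a_t}$ has norm at most $\prod_t\|v_t\|^{a_t}$, and each Gaussian query has norm at most $m$. So in the same way,
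$$\sum_{l,i}n^{-i}\|A_{l,i}\|\le\int\prod_t\kappa^*(y_t;\|v_t\|/n)\,dy\le H.\tag{4}$$
The finiteness of these two integrals also justifies integrating term by term.

Truncate each $\tilde\pi_l$ at degree $k=\lceil\log(2H/\eta)\rceil$. By (3) this adds error at most $\eta/2$. By (4) the total weight is at most $(2n)^kH$. ■

## Appendix C. Stochastic linear gates

### C.1. Simulating slightly shrunken gates

**Lemma C.1** *Let $r$ be an integer with $L\le r\le D$. Let $T$ be a stochastic linear tree whose gates have norm at most $1-r/(8D)$. There is a protocol with $n=O(D)$, $A=O(DrL)$, $q=O(L)$ and $M=O(Dr)$ whose output distribution is within $2^{-4r}$ of $\mu(x)$ in $\ell_1$, for every $x\in X$.*

**Proof** Write $p_w=(1-w\cdot x)/2$ for the probability of child $0$. Every gate has $p_w,p_{-w}\ge p_{\min}:=r/(16D)$. The geometric fact we need is
$$\|w-x\|^2\le2-2w\cdot x=4p_w.$$
It implies that
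$$p_w,p_c\le3a/4\quad\Longrightarrow\quad\|c-w\|^2\le12a.\tag{5}$$

A *scale* is a number $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge p_{\min}$. There are $O(L)$ scales. Each scale that is used gets an *anchor* $c_a$ and a single batch query at that anchor. We set $c_1=0$. For $a<1$, the anchor is the vector $w$ being processed when scale $a$ is first entered. Let $C$ be a large integer constant and $\nu=Cr$.

**Procedure** `Estimate`$(w,a)$**:** Let $\bar b$ be the mean of the next $\nu/a$ unread bits in the batch of $c_a$. Make the Gaussian query $(\sqrt\nu/a)(c_a-w)$ and receive $y$. Return
$$\hat p=\bar b+\frac{a}{2\sqrt\nu}\,y.$$

Conditional on all values read earlier, $\mathbb E\hat p=p_{c_a}+(c_a-w)\cdot x/2=p_w$. If $p_{c_a}\le a$, Bernstein's inequality and the Gaussian tail bound give
$$\mathrm{Var}(\hat p)\le a^2,\qquad\Pr\big[|\hat p-p_w|>a/8\big]\le\delta:=4e^{-\nu/600}.\tag{6}$$

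**Procedure** `Gate`$(w)$**:**

0. Call `Estimate`$(w,1)$. If the result exceeds $1/2$, replace $w$ by $-w$ and swap the children. Set $a=1$.
1. *Enter* scale $a$ and let $\hat p=$ `Estimate`$(w,a)$.
2. If $\hat p\le a/4$, toss a fair coin. On heads return child $1$. On tails halve $a$ and go to step 1.
3. If $\hat p>a/4$, obtain a fresh $\hat p'=$ `Estimate`$(w,a)$. Return child $0$ with probability $\hat p'/a$ clipped to $[0,1]$, and child $1$ otherwise.

The protocol walks down $T$ using `Gate`. It aborts, with an arbitrary output, rather than do any of the following:

- enter a value $a<p_{\min}$;
- call `Estimate` with $\|c_a-w\|^2>12a$;
- enter some scale $a$ more than $\lceil CaD\rceil$ times.

*Resources.* Since $aD\ge1/16$, there are $O(aD)$ calls to `Estimate` at scale $a$. Each reads $\nu/a$ bits and makes a query of squared norm at most $12\nu/a$. So each scale uses $O(Dr)$ bits and $O(Dr)$ budget. The total number of queries is $O(D)$, because the scales sum to at most $2$. The abort rules enforce these bounds for every sequence of answers.

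*An ideal process.* Fix $x$, and consider a process that differs from the protocol in three ways:

- an estimate in step 0 or 1 that is off by more than $a/8$ is replaced by $p_w$;
- step 3 uses the exact probability $p_w/a$;
- the batches and the numbers of entries are unlimited.

In this process $p_w\le3a/4$ whenever scale $a$ is entered. Indeed, step 0 ensures $p_w\le5/8$, and step 2 is taken only if $p_w\le3a/8$. The same inequality therefore holds for the anchors. By (5) and $p_w\ge p_{\min}$, the first two abort rules never apply.

Having entered scale $a$, the ideal process returns child $0$ with probability exactly $p_w/a$. This follows by induction from the smallest scale: step 3 gives $p_w/a$, and step 2 gives $\frac12\cdot\frac{p_w}{a/2}$. Taking $a=1$ shows that the leaf reached has distribution $\mu(x)$.

*Comparing the two processes.* We couple them until they first differ, which can happen in three ways.

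First, one of the $O(DL)$ estimates in steps 0 and 1 may be replaced. By (6), each is replaced with probability at most $\delta$.

Second, step 3 may give different results. There $p_w/a\in[1/8,3/4]$. Clipping therefore matters only on the bad event in (6), and it moves $\hat p'/a$ by at most $|\hat p'-p_w|/a$. By Cauchy–Schwarz, the two probabilities of child $0$ differ by at most $\sqrt\delta$. The value $\hat p'$ is not used again, so the decisions can be coupled to differ with at most this probability.

Third, a scale may be entered too often. A gate enters scale $a$ only after $\log(1/a)$ consecutive tails, so the number of entries is dominated by $\mathrm{Bin}(D,a)$. For $C\ge6$, it exceeds $CaD$ with probability at most $2^{-CaD}\le2^{-Cr/16}$.

Since $r\ge L$, the sum of these probabilities is at most $2^{-4r-1}$ when $C$ is large enough. ■

### C.2. Removing the shrinkage

**Lemma C.2** *For every integer $j\ge0$, the leaf distribution of a stochastic linear tree of depth $D$ has a $2^{-j}$-approximation of cost $O(\sqrt D\,L^3(j+L))$.*

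**Proof** Let $r=j+L$. If $r>D$, the exact representation suffices. Otherwise put
$$\theta_i=1-\frac{r+i}{8D},\qquad i=1,\dots,r.$$
The map $x\mapsto\mu(\theta_ix)$ is the leaf distribution of a tree to which Lemma C.1 applies. By Theorem 4.1, it has a $2^{1-4r}$-approximation of cost $O(\sqrt D\,rL^3)$.

We extrapolate to $\theta=1$. For $\theta\in[0,1]$, the pair $(1\pm\theta\,w\cdot x)/2$ has $\ell_1$ norm $1$. Its first derivative in $\theta$ has norm at most $1$, and its second derivative vanishes. The product rule gives $\|\partial_\theta^r\mu(\theta x)\|_1\le D^r$.

Let $\lambda_i$ be the Lagrange coefficients for evaluating at $1$ from the nodes $\theta_i$. The interpolation error formula, applied to every signed sum of coordinates, yields
$$\Big\|\mu(x)-\sum_i\lambda_i\mu(\theta_ix)\Big\|_1\le\frac{D^r}{r!}\prod_{i=1}^r\frac{r+i}{8D}=\binom{2r}r8^{-r}\le2^{-r}.$$
The coefficients satisfy
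$$|\lambda_i|=\prod_{i'\ne i}\frac{r+i'}{|i'-i|}=\binom{2r}r\frac r{r+i}\binom{r-1}{i-1},$$
so $\sum_i|\lambda_i|\le2^{3r-1}$. Substituting the approximations gives total error at most $2^{1-r}\le2^{-j}$, and increases the cost by at most $3r$. ■

### C.3. Improving the dependence on the accuracy

**Lemma C.3** *For every integer $r\ge1$, the leaf distribution of a stochastic linear tree of depth $D$ has a $2^{-r}$-approximation of cost $O(\sqrt{Dr}\,L^4)$.*

**Proof** If $r>D$, use the exact representation. Otherwise cut the tree into $r$ layers, each of depth at most $2D/r$. Then $\mu(x)=Z_1(x)\cdots Z_r(x)$, where $Z_i(x)$ is the transition matrix from the top of layer $i$ to its bottom. Each row of $Z_i$ is the leaf distribution of a subtree.

For a matrix, let $\|\cdot\|$ be the largest row sum of absolute values, and let its weight be the largest row sum of weights. Both are submultiplicative.

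By Lemma C.2 there are polynomial matrices $P_{i,j}$, for $j\ge0$, with $\|Z_i-P_{i,j}\|\le4^{-j}$ on $X$ and weight at most $2^{E(j+L)}$, where $1\le E=O(\sqrt{D/r}\,L^3)$. Let $\Delta_{i,0}=P_{i,0}$ and $\Delta_{i,j}=P_{i,j}-P_{i,j-1}$. Then $\|\Delta_{i,j}\|\le5\cdot4^{-j}$ on $X$, and
$$\mu=\sum_{j_1,\dots,j_r\ge0}\Delta_{1,j_1}\cdots\Delta_{r,j_r}.$$
Keep the terms with $j_1+\dots+j_r\le5r$. The others have total norm at most
$$2^{-5r}\Big(\sum_{j\ge0}5\cdot2^{-j}\Big)^r=(10/32)^r\le2^{-r}.$$
At most $\binom{6r}r\le2^{6r}$ terms are kept, each of weight at most $2^r2^{E(5r+rL)}$. The cost is therefore $O(ErL)=O(\sqrt{Dr}\,L^4)$. ■

## Appendix D. Proof of Theorem 7.1

Let $u$ be uniform on $\{\pm1\}^n$ and let $x=u/\sqrt n$. For $S\subseteq[n]$, define the label by $2y-1=\chi_S(u)=\prod_{j\in S}u_j$.

We first recall the standard argument for parities (Kearns, 1998; Blum et al., 1994). Fix the algorithm's randomness and answer each query as if the label were a fair coin. By Parseval's identity, this answer is valid within tolerance $2^{-n/4}$ for all but $2^{n/2}$ sets $S$. The final hypothesis has error at most $1/2-\epsilon$ for at most $\epsilon^{-2}$ sets. So with at most $2^{n/4}$ queries and a uniformly random $S$, the algorithm reaches error $1/2-\epsilon$ with probability at most $2^{-n/4}+\epsilon^{-2}2^{-n}$.

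It therefore suffices to find a large $n$ with $\epsilon^{-2}\le2^{n/2}$ such that $\mathrm{opt}\le1/2-2\epsilon$ for every $S$.

**Part (a).** Let $\alpha=1$ for linear gates and $\alpha=B/2$ for logistic gates. Set
$$r=\log(1/\epsilon),\qquad n=\lfloor\alpha\sqrt{Dr}/5\rfloor,\qquad t=\frac{\pi n}{2\alpha D}.$$
For small $c$ we have $4r\le n\le D/5$.

Put $w=B\mathbf 1_S/\sqrt n$ at every node, and let $z=\frac1n\sum_{j\in S}u_j$. Given $x$, the outcomes $s_1,\dots,s_D\in\{\pm1\}$ are independent. Their mean is $g=z$ for linear gates and $g=\tanh(\alpha z)$ for logistic gates. In both cases $|g|\le\alpha|z|$ and $|g-\alpha z|\le|\alpha z|^3/3$.

Label the leaves at random, so that the label of leaf $(s_1,\dots,s_D)$, written as a sign, has mean
$$\operatorname{Re}\Big[e^{i\pi|S|/2}\prod_{j=1}^D\frac{1-its_j}{\sqrt{1+t^2}}\Big]\in[-1,1].$$
Since $\chi_S(u)=e^{-i\pi(|S|-nz)/2}$, the expected correlation of the tree with $\chi_S$ is
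$$(1+t^2)^{-D/2}\,\operatorname{Re}\,\mathbb E\big[e^{iDt\alpha z}(1-itg)^D\big].\tag{7}$$
For real $a$ we have $|\ln(1-ia)+ia|\le a^2/2$. Together with $n\le D/5$, this gives
$$\big|e^{iDt\alpha z}(1-itg)^D-1\big|\le Dt|g-\alpha z|+e^{Dt^2g^2/2}-1\le\frac{\pi\alpha^2}6\,n|z|^3+e^{nz^2/4}-1.$$
The variable $\sqrt n\,z$ is $1$-subgaussian. So the right side has expectation at most $O(\alpha^2/\sqrt n)+\sqrt2-1$, which is below $1/2$ for large $D$. Also
$$(1+t^2)^{-D/2}\ge e^{-\pi^2r/200}\ge\sqrt\epsilon.$$
Thus (7) is at least $\sqrt\epsilon/2$, and some fixed labeling does at least as well. Its error is at most $1/2-\sqrt\epsilon/4\le1/2-2\epsilon$.

For the degree bound take $S=[n]$. A polynomial of degree below $n$ is uncorrelated with $\chi_S$, whereas $\mathbb E[F_T\chi_S]\ge\sqrt\epsilon/4>\epsilon$.

**Part (b).** Let
$$h=\lceil\log(1+1/\gamma)\rceil,\qquad m=\lfloor D/h\rfloor,\qquad b=\Big\lfloor\frac1{\gamma\sqrt m}\Big\rfloor,\qquad n=mb.$$
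The assumptions give $m,b\ge1$ and $n\ge\sqrt m/(2\gamma)$.

Split the coordinates into $m$ blocks of size $b$. Let $S'$ be a nonempty intersection of $S$ with a block, and let $w=\mathbf 1_{S'}/\sqrt{|S'|}$. Then $w\cdot x$ takes at most $b+1\le2^h$ values, spaced at least $2/\sqrt{bn}\ge2\gamma$ apart. A binary search with thresholds at midpoints finds this value, and hence $\chi_{S'}(u)$, using at most $h$ tests of margin $\gamma$.

Treating the blocks in turn computes $\chi_S$ in depth at most $mh\le D$. So $\mathrm{opt}=0=1/2-2\epsilon$. ■
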